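# Worst-Case Guarantees for Low-Complexity Proactive Caching with Linear Energy Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a single user whose finite cache can be filled ahead of random access times with contents of known lifetimes. Energy is linear in the number of downloads, and the channel, content and access processes are modulated by an observed finite-state Markov chain. Somuyiwa, György and Gündüz proposed low-complexity threshold policies for this problem and evaluated them by simulation. We prove guarantees that hold on every instance. First, we show that the longest lifetime in–shortest lifetime out (LISO) policy, with thresholds computed from a cache of size one, achieves at least a fraction $B/(2B-1)$ of the optimal energy saving for cache size $B$. For every $B$, no deterministic LISO thresholds guarantee more, even with i.i.d. inputs. For independent i.i.d. inputs, the thresholds can be learned by passive observation, with an additive error per cache location that does not depend on the size of the system. Second, we show that there exist thresholds of degree $d$ in the current histogram of cached lifetimes whose excess energy per generated content is $O(d^{-1/4})$ times the mean on-demand download cost, uniformly in the cache size and the lifetimes.

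**Index Terms**—Proactive caching, Markov decision process, approximation guarantees, threshold policies, function approximation.

## I. Introduction

A mobile device can save energy by downloading contents while its channel is good, before the user asks for them. In a social network feed this is risky: a content may expire unseen, or occupy space that a later content would use better. When the demands and the channel are known in advance, the schedule can be optimized offline [3], [4]. For random demands, there are policies that become optimal as the service window grows [5], and approximate schemes for files with finite lifetimes [6].

Somuyiwa, György and Gündüz [1], [2] modeled finite caches, random lifetimes, random accesses and a random channel together. They showed that an optimal policy swaps contents whenever the download cost falls below a threshold. As the thresholds are indexed by an exponentially large state space, they proposed two parametric families. In LISO, a threshold depends only on the two lifetimes being exchanged. In the linear function approximation (LFA) policy, it is also linear in the histogram of cached lifetimes. Both families were tuned by policy gradient methods and performed well in simulations. To our knowledge, no approximation guarantee has been published for either family.

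In this paper we determine the worst-case performance of LISO exactly, and show that continuing the two families to higher degrees approaches the optimum at a rate independent of the size of the system. All results concern one user, linear download costs, and inputs modulated by an observed finite-state chain, on whose state the thresholds may depend. The *saving* of a policy is the energy it saves relative to downloading on demand. Our contributions are the following.

- We obtain LISO thresholds from a dynamic program for a cache of size one, without any policy search. With cache size $B$, they achieve at least $B/(B+b-1)$ of the saving of every causal policy with cache size $b\le B$. For $b=B$ this exceeds one half (Theorem 1).
- We show that polynomial thresholds of degree $d$, with the histogram updated after each swap, can lose as little as $O(d^{-1/4})$ mean download costs per generated content (Theorem 2). This is an existence result; we do not give an efficient method for finding the coefficients.
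- For independent i.i.d. inputs, we show that $N$ observed slots recover the guarantee of Theorem 1 up to an additive $O(N^{-1/2})$ per cache location and slot, in units of the largest download cost (Theorem 3).
- We show that no deterministic LISO thresholds improve on the ratio $B/(B+b-1)$, for any $b\le B$, already in the i.i.d. model of [1] (Theorem 4).

The closest earlier technique is that of Rusmevichientong, Sumida and Topaloglu [7], who obtain half of the optimal revenue from reusable resources with a separable value function approximation. Jiang [8] uses related approximations for Markovian arrivals. We borrow the idea of using one approximation to bound both a policy and the optimum. In those models, however, a request is served at once or lost. Here a content can wait for a better channel and then enter any cache location. We handle this with a potential that matches waiting contents to locations, and show that LISO is exactly the greedy policy for this potential. Theorem 2 combines Bernstein's polynomial construction with lattice arguments of the kind used in [9], [10].

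## II. System Model

We follow the model of [1]. Time is slotted, and all contents have the same size. A content is identified with its remaining lifetime: if this is $L$ in slot $t$, the content is relevant in slot $t+s$ if and only if $s<L$. In slot $t$, the multiset $\mathcal I_t$ of cached contents has size at most $B$. The other relevant contents, including the newly generated ones $\mathcal N_t$, form $\mathcal O_t$.

If the user accesses the system ($U_t=1$), all of $\mathcal O_t$ is downloaded and both sets are emptied. If $U_t=0$, the cache manager (CM) may download contents from $\mathcal O_t$ into the cache, and may discard previously cached contents, which return to $\mathcal O_t$. Each download costs $C_t$. We write $\mathcal I-1$ for the multiset $\mathcal I$ aged by one slot, $l^-=\max\{l-1,0\}$, and $\vee,\wedge$ for maximum and minimum.

*1) Input Model:* The environment has a state $X_t$ in a finite set $\mathcal X$. Given the past and $X_{t-1}=x$, the input $(X_t,U_t,C_t,\mathcal N_t)$ has a law that depends only on $x$. The CM observes the input before acting, and its components may be dependent. We assume that $0\le C_t\le C_{\max}$, that $|\mathcal N_t|$ is bounded, and that lifetimes are at most $K$. We also assume that the time $\tau\geq 1$ of the next access is almost surely finite from every $X_0=x$; it then has an exponential tail.

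The *i.i.d. model* is the case in which $|\mathcal X|=1$ and $U_t,C_t,\mathcal N_t$ are independent, with $\mathbb P[U_t=1]=p$. It contains the independent reference model of [1]. For the bounded inter-access times of [1], take $X_t$ to be the time since the last access.

*2) Performance Measure:* Accesses divide time into cycles whose boundaries do not depend on the policy. Let $n_t$ be the number of downloads in slot $t$. In a cycle starting from $X_0=x$, a policy $\pi$ saves

$$S^\pi(x)=\mathbb E_x\Big[C_\tau|\mathcal I_\tau|-\sum_{t=1}^{\tau-1}C_tn_t\Big]$$

relative to reactive delivery, which downloads only at accesses. Let $S_b^*(x)$ be the supremum over all causal policies with cache size $b$, including randomized and history-dependent ones.

Let $\rho^{R}$, $\rho^\pi$ and $\rho_b^*$ be the long-term average energies of reactive delivery, of a stationary policy $\pi$, and of an optimal policy. Let $\nu(x)$ be the long-term expected frequency of slots with $U_t=1$ and $X_t=x$. An unfinished cycle contributes a bounded amount in expectation, so

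$$\rho^R-\rho^\pi=\sum_x\nu(x)S^\pi(x),\qquad \rho^R-\rho_b^*=\sum_x\nu(x)S_b^*(x).\tag{1}$$

*3) Threshold Policies:* We view the cache as $B$ *cells*, and give an empty cell lifetime $0$. Let $\phi(i)$ be the fraction of cells with lifetime $i$.

In a slot without access, a threshold policy repeats the following step. Let $l$ be the shortest lifetime in a cell and $L$ the longest lifetime outside ($0$ if there is none). If $l<L$ and $C_t$ is at most the threshold, the two are swapped; otherwise the policy stops.

In a *LISO policy*, the threshold is a function of $(X_t,l,L)$. In a *degree-$d$ policy*, it is a polynomial of degree at most $d$ in $\phi$, with coefficients depending on $(X_t,l,L)$. We recompute $\phi$ after every swap. With this convention, LISO and LFA are the cases $d=0$ and $d=1$.

Throughout, $l_1\le l_2\le\cdots$ are the lifetimes in the cells, and $L_1\ge L_2\ge\cdots$ are those outside, padded with zeros. The swaps made in a slot are an initial segment of $(l_1,L_1),(l_2,L_2),\ldots$. A threshold policy never downloads a content twice, because once a content is discarded, no cell has a shorter lifetime than it again.

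## III. The Single-Cell Problem

In this section we define the small problem from which the LISO thresholds are obtained, and derive the structure of its solution.

### A. Dynamic programming equation

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the lifetimes of the contents generated in a slot, padded with zeros. Let $J$ be uniform on $\{1,\ldots,B\}$ and independent of everything else. A single cell is offered only the content $\lambda_J$ in each slot. It stores a content of lifetime $l$, and remembers the longest lifetime $L$ on offer.

For a function $f$ on $\{0,\ldots,K\}^2$ and a cost $c\ge0$, define

$$\mathcal T_f(l,L)=f(L,L)-f(l,L),\qquad f^c(l,L)=\max\{f(l,L),\,f(L,L)-c\}.$$

For a family $f=(f_x)_{x\in\mathcal X}$, the Bellman operator of the cell is

$$(\mathcal Hf)_x(l,L)=\mathbb E_x\Big[UC\,\mathbb I_{\{l\ge2\}}+(1-U)\,f_X^{C}\big(l^-,L^-\vee\lambda_J\big)\Big],\tag{2}$$

where $(X,U,C,\mathcal N)$ is the next input.

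The operator $\mathcal H$ is monotone and continuous, and it preserves the range $[0,C_{\max}]$. Hence $\mathcal H^k0$ increases to a fixed point $W$. The error after $k$ iterations is at most $C_{\max}\max_x\mathbb P_x[\tau>k]$. The table $W$ has $|\mathcal X|(K+1)^2$ entries, and $B$ enters only through the law of $\lambda_J$.

### B. Structure of the solution

**Definition 1.** A function $f$ on $\{0,\ldots,K\}^2$ is *regular* if

- (R1) it is non-decreasing in both arguments, and $f(l,L)=f(l,l)$ for $L\le l$;
- (R2) $f(l',L)-f(l,L)$ is non-increasing in $L$ whenever $l'\ge l$;
- (R3) $\mathcal T_f(l,L)$ is non-decreasing in $L$.

**Lemma 1.** *If $f$ is regular and $c\ge0$, then $f^c$ is regular. Moreover, $W_x$ is regular for every $x$.*

*Proof.* The function $f^c$ is a maximum of non-decreasing functions, and it equals $f$ when $L\le l$. This gives (R1). Next, $\mathcal T_{f^c}=\min\{c,\mathcal T_f\}$, which gives (R3). For $l'\ge l$,

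$$f^c(l',L)-f^c(l,L)=\min\big\{f(l',L)-f(l,L),\ (c-\mathcal T_f(l',L))^+\big\}.$$

Both entries of the minimum are non-increasing in $L$, which gives (R2).

Now fix $\lambda$ and let $h(l,L)=f(l,L\vee\lambda)$. Properties (R1) and (R2) pass directly from $f$ to $h$. The function $\mathcal T_h(l,L)$ equals $f(L,\lambda)-f(l,\lambda)$ for $L\le\lambda$, and $\mathcal T_f(l,L)$ for $L\ge\lambda$. Both pieces are non-decreasing in $L$ and they agree at $\lambda$, so $h$ is regular.

Replacing $(l,L)$ by $(l^-,L^-)$ preserves regularity, and $\mathbb I_{\{l\ge2\}}$ is regular. Regular functions form a closed convex cone. Therefore $\mathcal H$ preserves regularity, and the limit $W$ is regular. ∎

## IV. Performance of the LISO Policy

We now turn $W$ into an approximate value function for the whole cache.

### A. A matching potential

For a cache with $b$ cells and a regular $f$, let

$$\Phi_f(\mathcal I,\mathcal O)=\sum_{i=1}^b f(l_i,L_i).$$

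An *assignment* gives each cell at most one partner from $\mathcal O$, with distinct cells receiving distinct contents. Its value is the sum of $f$ over the resulting pairs, where a missing partner counts as $0$.

The potential $\Phi_f$ is the largest value of an assignment. Indeed, by (R1) it is best to use the $b$ longest contents. By (R2), exchanging two partners so that the longer one goes to the shorter cell does not decrease the value.

The next two lemmas describe how actions and arrivals affect the potential.

**Lemma 2.** *Let $f$ be regular and $c\geq0$. If an action with $n$ downloads leads from $(\mathcal I,\mathcal O)$ to $(\mathcal I',\mathcal O')$, then*

$$\Phi_f(\mathcal I',\mathcal O')-cn\le\Phi_{f^c}(\mathcal I,\mathcal O).$$

*Equality holds for the action of LISO with thresholds $\mathcal T_f$ at cost $c$.*

*Proof.* Take an optimal assignment for $(\mathcal I',\mathcal O')$, and consider one of its pairs $(a,a')$, where $a$ is in the cell. Let $l$ be the longest member of the pair that came from $\mathcal I$, and $L$ the longest that came from $\mathcal O$. Each is $0$ if there is no such member. There are three cases.

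1. If $a$ was downloaded, then $f(a,a')-c\le f(l\vee L,l\vee L)-c\le f^c(l,L)$.
2. If $a$ was not downloaded and $a'$ was discarded, then $l=a\vee a'$ and $L=0$. Hence $f(a,a')\le f(l,l)=f^c(l,L)$.
3. Otherwise $(a,a')=(l,L)$, and $f(a,a')\le f^c(l,L)$.

Sum these inequalities over the pairs. The contents of $\mathcal I$ that do not appear as an $l$ can replace zeros in the first coordinate without decreasing the sum. The result is an assignment for $(\mathcal I,\mathcal O)$. Since $f^c$ is regular, its value is at most $\Phi_{f^c}(\mathcal I,\mathcal O)$.

For the second claim, $\mathcal T_f(l_i,L_i)$ is non-increasing in $i$ by (R1) and (R3). Hence LISO swaps *all* pairs with $l_i<L_i$ and $c\le\mathcal T_f(l_i,L_i)$. A swapped pair has $f^c(l_i,L_i)=f(L_i,0)-c$, and any other pair has $f^c(l_i,L_i)=f(l_i,L_i)$. After the action, leave the swapped cells without partners and let the others keep theirs. This assignment has value $\Phi_{f^c}(\mathcal I,\mathcal O)+cn$, which gives the reverse inequality. ∎

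**Lemma 3.** *Let $f$ be regular and $b\le B$. For a batch $\mathcal N$ with lifetimes $\lambda_1\ge\lambda_2\ge\cdots$, let*

$$\Psi=\frac1B\sum_{j=1}^B\sum_{i=1}^bf(l_i,L_i\vee\lambda_j).$$

*Then*

$$\Psi\ \le\ \Phi_f(\mathcal I,\mathcal O\cup\mathcal N)\ \le\ \Psi+\frac{B-1}{B}\sum_{j=1}^B\big(f(0,\lambda_j)-f(0,0)\big).\tag{3}$$

*Proof.* For a cyclic shift $\sigma$ of $\{1,\ldots,B\}$, give cell $i$ the longer of $L_i$ and $\lambda_{\sigma(i)}$. This is an assignment. Its value, averaged over the $B$ shifts, is $\Psi$, which proves the first inequality.

For the second, we bound $\Gamma=\Phi_f(\mathcal I,\mathcal O\cup\mathcal N)-\Phi_f(\mathcal I,\mathcal O)$ in two ways. Removing a new partner $\lambda_j$ from a cell with lifetime $l$ loses $f(l,\lambda_j)-f(l,0)$, which by (R2) is at most $f(0,\lambda_j)-f(0,0)$. Removing all new partners from the sorted assignment leaves an assignment for $(\mathcal I,\mathcal O)$. Thus

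$$\Gamma\le\sum_{j=1}^B\big(f(0,\lambda_j)-f(0,0)\big).$$

On the other hand, the $i$th longest element of $\mathcal O\cup\mathcal N$ is at most $L_i\vee\lambda_1$. Hence

$$\Gamma\le\sum_{i=1}^b\big(f(l_i,L_i\vee\lambda_1)-f(l_i,L_i)\big)\le B\big(\Psi-\Phi_f(\mathcal I,\mathcal O)\big),$$

where the last step adds the nonnegative terms with $j\ge2$. Averaging the two bounds with weights $(B-1)/B$ and $1/B$ gives (3). ∎

### B. The guarantee

The first inequality in (3) says that LISO does at least as well as $B$ separate cells. The second says that no policy gains more from pooling the cells than $B-1$ additional cells would earn. This leads to the following theorem.

**Theorem 1.** *In the model of Section II, let $\pi$ be the LISO policy with cache size $B$ and thresholds*

$$\mathcal T_x(l,L)=W_x(L,L)-W_x(l,L).$$

*Then, for every $x$ and every $1\le b\le B$,*

$$S^\pi(x)\ge B\,W_x(0,0)\qquad\text{and}\qquad S_b^*(x)\le(B+b-1)\,W_x(0,0).$$

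*Consequently,*

$$\rho^R-\rho^\pi\ \ge\ \frac{B}{B+b-1}\,\big(\rho^R-\rho_b^*\big).$$

*Proof.* We prove the first bound in a form that will be reused in Section VI. Let $f$ be a family of regular functions with $\mathcal Hf\ge f-r$ for a constant $r\ge0$, and run LISO with thresholds $\mathcal T_{f_x}$.

Let $s_t=-C_tn_t$ for $1\le t<\tau$, and $s_\tau=C_\tau|\mathcal I_\tau|$. For $t<\tau$, let $(\mathcal I,\mathcal O)$ be the state after the action in slot $t$, and let $\Phi_t=\Phi_{f_{X_t}}(\mathcal I,\mathcal O)$. Set $\Phi_\tau=0$. Writing $(X,U,C,\mathcal N)$ for the input of slot $t+1$, Lemma 2 gives

$$s_{t+1}+\Phi_{t+1}=UC\,|\mathcal I-1|+(1-U)\,\Phi_{f_X^C}\big(\mathcal I-1,(\mathcal O-1)\cup\mathcal N\big).\tag{4}$$

Aging preserves the order of the lifetimes. By the first inequality in (3), applied to $f_X^C$, the expectation of (4) given the past is therefore at least

$$\sum_{i=1}^B(\mathcal Hf)_{X_t}(l_i,L_i)\ge\Phi_t-Br.$$

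All terms are bounded and $\mathbb E_x\tau<\infty$, so we may sum over $0\le t<\tau$. Since $\Phi_0=Bf_x(0,0)$, the saving of this policy is at least

$$Bf_x(0,0)-Br\,\mathbb E_x\tau.\tag{5}$$

Taking $f=W$ and $r=0$ proves the first bound.

For the second bound, take any causal policy with $b$ cells and let $f=W$. By Lemma 2, (4) holds with "$\le$". Define $Q_t=\Phi_t+(B-1)W_{X_t}(0,0)$ for $t<\tau$, and $Q_\tau=0$. We have $W_X^C(0,0)=W_X(0,0)$, so the second inequality in (3) gives

$$s_{t+1}+Q_{t+1}\le UC\,|\mathcal I-1|+\frac{1-U}{B}\sum_{j=1}^B\Big(\sum_{i=1}^bW_X^C(l_i^-,L_i^-\vee\lambda_j)+(B-1)W_X^C(0,\lambda_j)\Big).$$

By (2) and $\mathcal HW=W$, the conditional expectation of the right side is exactly $Q_t$. Summing over $t<\tau$ bounds the saving by $Q_0=(b+B-1)W_x(0,0)$. The last claim follows from (1). ∎

**Remark 1.** Theorem 1 also gives the computable lower bound $\rho_B^*\ge\rho^R-(2B-1)\sum_x\nu(x)W_x(0,0)$. It overestimates the optimal saving by a factor of at most $2-1/B$ on every instance.

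## V. Polynomial Threshold Policies

We now let the thresholds depend on the histogram $\phi$. The optimal thresholds need not vary smoothly with $\phi$, so we first modify the problem to make them Lipschitz. We then approximate them *from above*. This matters because a threshold that is too low can cause a loss in every slot, whereas one that is too high causes a loss only when a content is downloaded.

### A. A smoothed problem

Fix $\varepsilon\in(0,1]$. Let $g(h)=\mathbb E[\min\{h,\kappa\}]$, where $\kappa$ is uniform on $[(1-\varepsilon)B,B]$. The function $g$ is concave, non-decreasing and constant on $[B,\infty)$, and its derivative is $1/(\varepsilon B)$-Lipschitz. Moreover,

$$(1-\varepsilon/2)\,h\le g(h)\le h\qquad\text{for }0\le h\le B.\tag{6}$$

In the *smoothed problem*, storage is unlimited and nothing is discarded, but holding $h$ relevant contents at the access earns only $C_\tau g(h)$. The state consists of the downloaded contents $\mathcal D$ and the remaining contents $\mathcal O$. Let $V_x(\mathcal D,\mathcal O)$ be the optimal expected net earning in the rest of the cycle, after the current action.

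For a given $(x,\mathcal D,\mathcal O)$, let $F(n)$ be the value of $V_x$ after the $n$ longest contents of $\mathcal O$ are moved to $\mathcal D$ (all of them, if there are fewer). We show in the Appendix that it is optimal to download the longest contents first. Hence

$$V_x(\mathcal D,\mathcal O)=\mathbb E_x\Big[UC\,g(|\mathcal D-1|)+(1-U)\max_{n\ge0}\{F^+(n)-Cn\}\Big],\tag{7}$$

where $F^+$ is the function $F$ of the next state $(X,\mathcal D-1,(\mathcal O-1)\cup\mathcal N)$.

For probability vectors $\phi,\phi'$ on $\{0,\ldots,K\}$, define the pseudometric

$$\Delta_x(\phi,\phi')=\frac1\varepsilon\,\mathbb E_x\Big[C_\tau\Big|\sum_{i>\tau}\big(\phi(i)-\phi'(i)\big)\Big|\Big].$$

The proof of the following lemma is given in the Appendix.

**Lemma 4.** *The smoothed problem has the following properties.*

1. *$F$ is non-decreasing and concave.*
2. *$F(1)-F(0)$ depends on $\mathcal O$ only through its longest lifetime $L$. We denote it by $\theta_x(\mathcal D,L)$.*
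3. *If $\mathcal I$ and $\mathcal I'$ are states of a cache of size $B$, with histograms $\phi$ and $\phi'$, then $|\theta_x(\mathcal I,L)-\theta_x(\mathcal I',L)|\le\Delta_x(\phi,\phi')$.*
4. *If $\mathcal D$ contains $B$ contents of lifetime at least $k$, then moving any other content of lifetime at most $k$ between $\mathcal D$ and $\mathcal O$ does not change $F$.*

### B. The guarantee

Let $\bar c=\max_x\mathbb E_x[C_\tau]$, which equals $\mathbb E[C_t]$ for the i.i.d. channel of [1]. Let $\bar M$ be the long-term mean number of contents generated per slot.

**Theorem 2.** *In the model of Section II, let $d\ge4$ and $\varepsilon=\sqrt2\,d^{-1/4}$. There is a degree-$d$ policy $\pi$ with cache size $B$ such that*

$$\rho^\pi\le\rho_B^*+\varepsilon\,\bar c\,\bar M.$$

*If, in addition, $C_t\ge C_{\max}/\gamma>0$ almost surely and $\varepsilon\gamma<2$, then the same policy satisfies*

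$$\rho^\pi\le\frac{2+\varepsilon\gamma}{2-\varepsilon\gamma}\,\rho_B^*.$$

*Proof.* We first construct the thresholds. Extend $\theta_x(\cdot,L)$ to all probability vectors by

$$\tilde\theta_{x,L}(\phi)=\min_{\mathcal I}\big\{\theta_x(\mathcal I,L)+\Delta_x(\phi,\phi_{\mathcal I})\big\},$$

where $\mathcal I$ ranges over the cache states and $\phi_{\mathcal I}$ is its histogram. This function is $1$-Lipschitz with respect to $\Delta_x$. By Lemma 4(3), it agrees with $\theta_x(\cdot,L)$ on cache states.

Let $\hat\phi$ be the empirical distribution of $d$ independent draws from $\phi$. The policy $\pi$ uses the thresholds

$$P_{x,L}(\phi)=\mathbb E\big[\tilde\theta_{x,L}(\hat\phi)\big]+\frac{\varepsilon\bar c}{4},$$

which are polynomials of degree at most $d$ in $\phi$. Every tail sum of $\hat\phi-\phi$ has mean zero and variance at most $1/(4d)$. Thus $\mathbb E[\Delta_x(\hat\phi,\phi)]\le\bar c/(2\varepsilon\sqrt d)=\varepsilon\bar c/4$, and

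$$\theta_x(\mathcal I,L)\le P_{x,L}(\phi_{\mathcal I})\le\theta_x(\mathcal I,L)+\frac{\varepsilon\bar c}{2}.\tag{8}$$

Next consider a slot without access in which $\pi$ makes $n$ swaps at cost $c$. Let $F$ belong to the state before the action, with $\mathcal D=\mathcal I$. By Lemma 4(4), returning a discarded content to $\mathcal O$ does not affect $F$. Therefore the actual state after $j$ swaps has the function $F(j+\cdot)$.

By (8), each swap $j\le n$ satisfies $F(j)-F(j-1)\ge c-\varepsilon\bar c/2$. When the policy stops, either $c$ exceeds the threshold or $L\le l$. In the first case $F(n+1)-F(n)\le c$ by (8). In the second, this increment is zero by Lemma 4(4). By concavity, $F(k)-ck$ has a maximizer $k\le n$, and so

$$F(n)-cn\ge\max_k\{F(k)-ck\}-\frac{\varepsilon\bar c}{2}\,n.$$

Substituting this in (7), summing over the cycle and using $g(h)\le h$, we obtain

$$S^\pi(x)\ge V_x(\emptyset,\emptyset)-\frac{\varepsilon\bar c}{2}\,\mathbb E_x\Big[\sum_{t=1}^{\tau-1}n_t\Big].$$

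Any policy $\pi'$ with cache size $B$ and cache states $\mathcal I'_t$ can be imitated in the smoothed problem by omitting its discards and repeated downloads. Together with (6), this yields

$$S^{\pi'}(x)-S^\pi(x)\le\frac\varepsilon2\,\mathbb E_x\big[C_\tau|\mathcal I'_\tau|\big]+\frac{\varepsilon\bar c}{2}\,\mathbb E_x\Big[\sum_{t=1}^{\tau-1}n_t\Big].\tag{9}$$

Let $G(x)$ be the expected number of contents generated in slots $1,\ldots,\tau-1$. Conditioning on the history at the time each content is generated gives $\mathbb E_x[C_\tau|\mathcal I'_\tau|]\le\bar c\,G(x)$. Since $\pi$ downloads each content at most once, $\mathbb E_x[\sum_{t=1}^{\tau-1}n_t]\le G(x)$. The first claim follows from (1) and $\sum_x\nu(x)G(x)\le\bar M$.

For the second claim, the left side of (9) is the expected energy of $\pi$ in the cycle minus that of $\pi'$. Every download costs at least $C_{\max}/\gamma$. Hence the two terms on the right are at most $\varepsilon\gamma/2$ times the expected cycle energies of $\pi'$ and $\pi$, respectively. Rearranging and summing with weights $\nu(x)$ completes the proof. ∎

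## VI. Learning the Thresholds

The actions do not affect the inputs, so the thresholds of Theorem 1 can be learned without exploration. Consider the i.i.d. model, and suppose that $N$ slots have been observed under any policy. Draw an independent $J$ for each slot, and form the empirical distributions of $U$, $C$ and $\lambda_J$. Let $\hat{\mathcal H}$ be the operator (2) under the product of these three distributions, and let $\hat W=\lim_k\hat{\mathcal H}^k0$.

**Theorem 3.** *In the i.i.d. model, for any $\zeta\in(0,1)$, with probability at least $1-\zeta$ the LISO policy $\hat\pi$ with thresholds $\mathcal T_{\hat W}$ satisfies*

$$\rho^R-\rho^{\hat\pi}\ \ge\ \frac{B}{2B-1}\big(\rho^R-\rho_B^*\big)-6BC_{\max}\sqrt{\frac{\ln(6/\zeta)}{2N}}.$$

*Proof.* Let $\delta$ denote the square root. By the Dvoretzky–Kiefer–Wolfowitz inequality [12], an empirical distribution function of $N$ independent samples is uniformly within $\delta$ of the true one, except with probability at most $2e^{-2N\delta^2}$. With probability at least $1-\zeta$, this holds for all three distributions.

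The function $\hat W$ takes values in $[0,C_{\max}]$, and it is regular by the proof of Lemma 1. For $f=\hat W$, the integrand in (2) lies in $[0,C_{\max}]$. It is also monotone in each of $U$, $C$ and $\lambda_J$ when the other two are fixed. Replacing one empirical distribution by the true one therefore changes its expectation by at most $C_{\max}\delta$. Hence $\|\mathcal H\hat W-\hat W\|_\infty\le r$, where $r=3C_{\max}\delta$.

The operator $\mathcal H$ is a contraction with modulus $1-p$, so $\|\hat W-W\|_\infty\le r/p$. By (5) and $\mathbb E\tau=1/p$, we get $S^{\hat\pi}\ge BW(0,0)-2Br/p$. The claim follows from Theorem 1 and (1), in which $\nu=p$. ∎

## VII. A Matching Bound for LISO

We now show that no method of tuning LISO can improve on Theorem 1 in the worst case. In the instance below, a good policy keeps one cell free for a rare content and fills the others. LISO must fill all the cells or none.

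**Theorem 4.** *For all $B\ge b\ge1$ and $\omega>0$, there is an instance of the i.i.d. model, with i.i.d. lifetimes and a continuous cost distribution, in which $S_b^*>0$ and every LISO policy $\pi$ with cache size $B$ satisfies*

$$S^\pi\le\Big(\frac{B}{B+b-1}+\omega\Big)S_b^*.$$

*Proof.* We choose a small $p$, then a large integer $k$, and then a small $\delta$. Constants in $O(\cdot)$ may depend on $B$, $p$ and $k$, but not on $\delta$ or the thresholds. Let

$$\beta=1-p,\qquad \mu=p\beta^{k-1},\qquad \eta=\frac{\mu\delta}{2p}.$$

We may assume that $\eta<\mu$ and $\mu+\eta<p$.

Exactly $B$ contents are generated in each slot. Independently, each is *long*, with lifetime $k+1$, with probability $\delta$, and has lifetime $k$ otherwise. The cost is $C=1\pm(\beta^{k-1}+Y)$, where $Y$ is uniform on $[\beta\eta,\eta]$ and the sign is independent and uniform. A slot with the minus sign is called *good*.

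Since $\mathbb E[C]=1$, a content of lifetime $L$ that is left in the cache saves $w(L)=1-\beta^{L^-}$ in expectation. Call $w(L)-w(l)-C_t$ the *margin* of a swap $(l,L)$ in slot $t$. Such a swap changes $|\mathcal I_\tau|$ by $\mathbb I_{\{L>\tau-t\}}-\mathbb I_{\{l>\tau-t\}}$. Hence the saving of a policy that only swaps is

$$\mathbb E\Big[\sum_{t\ge1}\beta^t\cdot(\text{total margin in slot }t)\Big],\tag{10}$$

where the system is run without accesses.

In a good slot $C=w(k)-Y$, and otherwise $C>1$. Also $w(2)=p$, $w(k+1)-w(k)=\mu$ and $w(k)-w(k-1)>\mu$. A margin can therefore be positive only if the slot is good, $l\le1$ and $L\ge k$. It is then at most $\eta+\mu\,\mathbb I_{\{L=k+1\}}$.

*The saving of LISO.* The expected positive margin in any slot is at most $B\eta+\mu B\delta/2\le2B\eta$. The slots $t\ge k$ thus contribute at most $2B\eta\beta^k/p$ to (10).

For the slots $t<k$, let $\sigma$ be the first slot with $C_t\le\mathcal T(0,k)$, and let $\sigma=\infty$ if there is none. As long as no long content has appeared, the cache stays empty before slot $\sigma$. In slot $\sigma$ all $B$ pairs equal $(0,k)$, so the cache is filled. Every cell then has lifetime at least $2$ in all the slots $\sigma<t<k$.

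A long content appears before slot $k$ with probability at most $Bk\delta$. The terms $\eta$ therefore contribute at most $B\eta\,\mathbb E[\beta^\sigma]+O(\delta^2)$.

A term $\mu$ in slot $t<k$ requires a new long content in a good slot. It also requires that $\sigma\ge t$ or that a long content appeared earlier, and this event is independent of the input in slot $t$. These terms contribute at most

$$\frac{\mu B\delta}{2}\sum_{t\ge1}\beta^t\,\mathbb P[\sigma\ge t]+O(\delta^2)\le B\eta\big(1-\mathbb E[\beta^\sigma]\big)+O(\delta^2).$$

Adding the three contributions gives

$$S^\pi\le B\eta\,(1+2\beta^k/p)+O(\delta^2).\tag{11}$$

*A better policy.* With $b$ cells, reserve one cell for the first long content generated in a good slot. In the first good slot, fill the remaining $b-1$ cells with other new contents. Make no further downloads.

A slot is good and has a long content with probability $q=B\delta/2+O(\delta^2)$. By (10),

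$$S_b^*\ge(b-1)\beta\eta\,\frac{\beta}{2-\beta}+\mu\,\frac{\beta q}{p+\beta q}\ge(1-3p)(B+b-1)\,\eta-O(\delta^2).\tag{12}$$

Since $\eta$ is proportional to $\delta$, the theorem follows from (11) and (12) by choosing the parameters in the stated order. ∎

**Corollary 1.** *For cache size $B$, the supremum over instances with $S_B^*>0$ of the ratio between the best LFA saving and the best LISO saving is $2-1/B$. Here LFA recomputes $\phi$ after each swap.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, use the instance above with $b=B$ and the thresholds

$$\mathcal T(0,k+1)=w(k),\qquad \mathcal T(0,k)=w(k)+2\eta\,(B\phi(0)-2),$$

setting all other thresholds to zero. For small $\delta$, every swap has a positive margin, and a content of lifetime $k$ never takes the last empty cell. The first long content generated in a good slot is therefore downloaded. Except with probability $O(\delta)$, the policy also downloads $B-1$ contents of lifetime $k$ in the first good slot. Its saving thus satisfies the final bound in (12). ∎

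**Remark 2.** The proof of Theorem 4 uses the fact that equal pairs are treated equally within a slot. It therefore also applies to LFA if $\phi$ is held fixed during a slot, so updating $\phi$ after each swap is essential in Corollary 1. It does not apply to policies that randomize each swap separately, whose worst-case ratio we have not determined.

## VIII. Conclusions

We have studied how much is lost by using simple thresholds for single-user proactive caching with linear costs and observed Markov-modulated inputs. Deterministic thresholds that depend only on the environment and the two exchanged lifetimes retain exactly $B/(2B-1)$ of the optimal saving in the worst case. Thresholds with this guarantee are obtained from a cache of size one, and in the i.i.d. model they can be learned passively. Polynomial thresholds in the lifetime histogram approach the optimal energy at an additive rate $O(d^{-1/4})$ per generated content, regardless of the cache size and the lifetimes. Finding the best exponent in this rate and the worst-case ratio of LFA, and extending the guarantees to nonlinear costs and several users, are left for future work.

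## Appendix: Proof of Lemma 4

The problems considered below have finitely many states after each action, finitely many useful actions and bounded rewards. They stop at a time that has an exponential tail and does not depend on the actions. By the standard contraction argument [11], optimal policies exist, and the optimal values satisfy the Bellman equation and are the limits of the finite-horizon values.

*A formula for the number of useful downloads.* Let the current slot be $0$, and fix $(x,\mathcal D,\mathcal O)$. A *plan* is a causal, non-decreasing integer process $Z=(Z_u)_{u\ge-1}$ with bounded increments. It makes $Z_u-Z_{u-1}$ downloads in slot $u$; downloads in excess of the available contents have no effect.

Let $\alpha_{-1}$ be the number of contents of $\mathcal D$ that are relevant in slot $\tau$. For $0\le u<\tau$, let $\alpha_u$ be the corresponding number for $\mathcal D\cup\mathcal O\cup\mathcal N_1\cup\cdots\cup\mathcal N_u$. Let $h_u$ count the contents relevant in slot $\tau$ that have been downloaded by the end of slot $u$. Then $h_{-1}=\alpha_{-1}$ and

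$$h_u\le\min\{h_{u-1}+Z_u-Z_{u-1},\ \alpha_u\}.$$

Equality holds, whatever the value of $\tau$, if the longest contents are downloaded first. That order is therefore optimal, and unrolling the recursion shows that the user finds

$$h(Z)=Z_{\tau-1}-\max_{-1\le u<\tau}(Z_u-\alpha_u)\tag{13}$$

relevant downloaded contents. Consequently,

$$F(n)=\max_{Z:\ Z_{-1}=0,\ Z_0=n}R(Z),\qquad R(Z)=\mathbb E_x\Big[C_\tau g(h(Z))-\sum_{t=1}^{\tau-1}C_t(Z_t-Z_{t-1})\Big].$$

*A lattice inequality.* Adding a constant to all coordinates of $Z$ does not change $R$. We claim that

$$R(Z\vee Z')+R(Z\wedge Z')\ge R(Z)+R(Z').\tag{14}$$

The download costs are linear in $Z$, so they are the same on both sides. As in (13), write $h(Z)=z-m$ and $h(Z')=z'-m'$. Then

$$h(Z\vee Z')=(z\vee z')-(m\vee m'),\qquad h(Z\wedge Z')\ge(z\wedge z')-(m\wedge m').$$

The two right sides lie between $h(Z)$ and $h(Z')$, and they sum to $h(Z)+h(Z')$. Since $g$ is concave and non-decreasing, (14) follows. This argument is pathwise, so it remains valid for a finite horizon, and when $g$ is replaced by a concave non-decreasing function that depends on $\tau$.

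*Proof of (1).* Adding $1$ to $Z_u$ for all $u\ge0$ does not decrease $R$, so $F$ is non-decreasing. Let $Z$ and $Z'$ be optimal for $n$ and $n+2$. Both $(Z+1)\wedge Z'$ and $((Z+1)\vee Z')-1$ are feasible for $n+1$. By (14), $2F(n+1)\ge F(n)+F(n+2)$.

*Proof of (2).* We use induction on the horizon and then pass to the limit. For horizon zero, all values vanish. If the claim holds for some horizon, then by (1), for that horizon,

$$\max_n\{F(n)-cn\}=V_x(\mathcal D\cup\mathcal O,\emptyset)-\sum_{j=1}^{|\mathcal O|}\min\big\{c,\ \theta_x(\mathcal D\cup\{L_1,\ldots,L_{j-1}\},L_j)\big\}.\tag{15}$$

For the next horizon, apply (7) to the two states in which the longest content $L$ of $\mathcal O$ has and has not been moved to $\mathcal D$. The difference between the access terms depends only on $\mathcal D$ and $L$. If $L=1$, the two next states coincide.

Otherwise, expand both maxima in (7) by (15), placing the content $L-1$ first among those of equal lifetime. The two expansions have the same leading term. They also have the same term for every content that follows $L-1$. The remaining terms involve only $\mathcal D-1$, $L-1$, and the new contents longer than $L-1$. Hence the difference does not depend on the rest of $\mathcal O$.

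*Proof of (3).* By (2), we may take $\mathcal O=\{L\}$. Replacing $\mathcal D=\mathcal I$ by $\mathcal I'$ adds

$$\xi=B\sum_{i>\tau}\big(\phi'(i)-\phi(i)\big)$$

to every $\alpha_u$, and hence to $h(Z)$. For $s\in[0,1]$, let $F_s$ be the function $F$ for $\mathcal I$, with $g(h)$ replaced by $(1-s)g(h)+s\,g(h+\xi)$. Then $F_s(1)-F_s(0)$ equals $\theta_x(\mathcal I,L)$ at $s=0$ and $\theta_x(\mathcal I',L)$ at $s=1$.

Fix $s$, and let $Z^0$ and $Z^1$ be optimal for $F_s(0)$ and $F_s(1)$. By (14), the plans $Z^0\wedge Z^1$ and $Z^0\vee Z^1$ are also optimal for these two problems, so we may assume $Z^0\le Z^1$. Now apply (14) to $Z^0+1$ and $Z^1$. The plan $((Z^0+1)\vee Z^1)-1$ is feasible for $n=0$, so $(Z^0+1)\wedge Z^1$ is optimal for $n=1$. We may thus assume $Z^0\le Z^1\le Z^0+1$. By (13), $|h(Z^1)-h(Z^0)|\le1$.

Each $F_s(n)$ is a maximum of affine functions of $s$ with bounded slopes, and is therefore Lipschitz in $s$. Wherever it is differentiable, its derivative is the slope at any maximizer. Writing $h^n=h(Z^n)$, for almost every $s$ we obtain

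$$\Big|\frac{d}{ds}\big(F_s(1)-F_s(0)\big)\Big|=\Big|\mathbb E_x\Big[C_\tau\int_{h^0}^{h^1}\big(g'(v+\xi)-g'(v)\big)\,dv\Big]\Big|\le\frac{\mathbb E_x[C_\tau|\xi|]}{\varepsilon B}=\Delta_x(\phi,\phi').$$

Integrating over $s$ proves (3).

*Proof of (4).* If $\tau\ge k$, the moved content is not relevant in slot $\tau$, so no $\alpha_u$ changes. If $\tau<k$, then $h(Z)\ge\alpha_{-1}\ge B$ both before and after the move, so $g(h(Z))=g(B)$ in both cases. Thus $R(Z)$ is unchanged for every plan. ∎
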